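# Certified Ancestral Discovery from a Noise Floor: All but Θ(κr) Genes of a Linear Network with r Hubs and Hidden Confounding of Strength κ

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Genome-scale causal discovery reports hub genes with long lists of targets. An apparent hub may be only a readout of an unmeasured pathway. Guarantees against this error usually require faithfulness, observed instruments or special noise distributions.

**Results:** We show that a noise floor suffices. Assume that the system is acyclic, that fourth moments are bounded, and that every gene keeps a known amount $\omega$ of variance after regression on its non-descendants. From $O(\log d)$ samples of $d$ genes, a polynomial-time algorithm returns ancestral claims and an upper confidence bound on how many genes receive a false one. The bound holds under arbitrary hidden confounding, nonlinearity and unfaithfulness.

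Suppose further that all genes other than $r$ unknown hubs respond linearly, with bounded effects, to at most $k$ hubs. Suppose that they keep variance $\omega$ given all other genes, and that their error covariance has norm at most $\kappa$. For fixed $k$ and $\omega$, the algorithm then recovers the effects to accuracy $\beta$ on all but $O(\kappa r/\beta^2)$ genes, and its bound has the same order. For $\kappa\ge2$ and $r\le d/2$, this error count, capped at $d$, is minimax optimal even with unlimited data.

## Introduction

A regulatory map is useful when it predicts which perturbations will work. Its most valuable entries are master regulators, the few genes that drive many others (Pe'er et al., 2002). These entries are also easy to get wrong, because an accurate reporter of a hidden pathway looks much like the driver of that pathway's targets.

Two-tier discovery makes the difficulty concrete. The confounder blanket learner (CBL; Watson and Silva, 2022) and ASCEND (Asiedu and Watson, 2026) orient foreground variables using upstream *witnesses*. ASCEND was applied to 250 *Drosophila* transcripts in 200 lines. Several of its largest hubs are, in its authors' account, effectors of the Toll pathway. Do they regulate their reported targets, or only report Toll activity? Guarantees for an independence oracle do not say how much of such a list to believe.

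The obstacle is general. With hidden confounding, faithfulness does not give uniformly consistent inference (Robins et al., 2003), and its quantitative form is restrictive (Uhler et al., 2013). TRIGGER (Chen et al., 2007) relies on genetic randomisation, but must detect an instrument for each regulator.

We introduce CREST (Certified REgulators via Spectral Tests), which uses witnesses that are never observed. The witness of a gene is the part of its expression that its non-descendants cannot predict. Every false ancestral claim forces a fitted residual to correlate with the witness of a proposed regulator. Many false claims about few regulators therefore force the residuals to correlate with *each other*, and this can be measured.

For one designated treatment, the underlying inequality is known. D'Amour et al. (2021) bound covariate imbalance under strict overlap by a covariance norm. Zheng et al. (2024) bound confounding bias across many outcomes through their residual covariance. Our contributions are the extension to whole networks of unknown order, a finite-sample certificate, an algorithm that finds the hubs, and the matching minimax error count.

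We describe the results first and then compare them with earlier guarantees. Formal statements and proofs are in the Supplementary Material.

## Results

### A certificate under arbitrary hidden confounding

Take a fitted network whose nonzero coefficients have magnitude at least $\beta$. Let $\kappa_i$ be the largest eigenvalue of the residual covariance among the proposed targets of gene $i$. In every acyclic system with noise floor $\omega$,

$$
\#\{\text{genes with a proposed regulator that is not an ancestor}\}\ \le\ \frac{\sum_i\kappa_i}{\omega\beta^2}
$$

(Theorem 1). The constant cannot be improved by more than a factor $1-\omega$. When the residuals are weakly correlated, the bound grows with the number of regulators and not with the number of edges.

Theorem 2 gives a sample version. It holds simultaneously for all sparse fits with bounded coefficients, so it can audit a network selected by another method on the same data.

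### Optimal recovery of hub networks

Consider the linear hub networks described in the abstract (Definition 1). Relations among hubs may be nonlinear and confounded, and hidden factors may act on hubs and targets together. Call a gene *misreported* if it receives a false claim or if a hub effect of size at least $2\beta$ on it is missed.

Fix $k$ and $\omega\le1/2$. For $\beta\le1/4$, $\kappa\ge2$ and $r\le d/2$, Theorems 3–5 show that the minimax number of misreported genes is

$$
\Theta\big(\min\{d,\ \kappa r/\beta^2\}\big).
$$

CREST attains this from $O(\beta^{-4}\log d)$ samples, without knowing the hubs, $r$ or $\kappa$. If $\kappa r=o(\beta^2d)$ and a constant fraction of genes have a hub effect of size at least $2\beta$, its *certified* false discovery proportion tends to zero.

The guarantee has to be collective. In any Gaussian system whose true floor is at least $\sqrt\omega$, no individual ancestral relation can be established from expression data and the assumed floor $\omega$ (Theorem 5a). Almost all claims on a list can thus be certified even though no single claim can.

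### The role of the background tier

Measurement error on a hub, or a batch effect, can make $\kappa$ large. Genotypes remove both when they are uncorrelated with these disturbances. If the assumptions hold for the genetic component of expression and linkage disequilibrium is known, the same conclusions follow from $O(\sqrt{d_Z}\log d)$ individuals, for $d_Z$ variants and fixed $\beta$ (Theorem 4b). No individual variant has to be detected.

### Nonlinear networks

Under an overlap condition, the population bound extends to the permutation importances of arbitrary predictors. In particular, take any discrete Bayesian network that fits the observed distribution and has $r$ non-leaf nodes and edge strengths at least $\beta$. At all but $r/(4\omega\beta^2)$ nodes, its parents are true ancestors, whatever the hidden variables are (Theorem 6).

## Comparison against earlier guarantees

The soundness proofs of CBL and ASCEND assume faithfulness and an oracle. High-dimensional guarantees for FCI and RFCI bound nonzero partial correlations away from zero (Colombo et al., 2012). Jahn et al. (2026) control false positives for a variant of PC under weakened forms of faithfulness.

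Other methods restrict the distribution. Cumulant methods need non-Gaussian sources and generic parameters (Schkoda et al., 2024; Cai and Hara, 2026). Low-rank adjustment needs a few widely acting confounders (Frot et al., 2019). Residual variances orient edges when error variances are equal or suitably ordered and there is no confounding (Peters and Bühlmann, 2014; Ghoshal and Honorio, 2018). Our first step is a one-sided use of that last idea.

Under their own assumptions, these methods decide individual edges, which CREST does not. The validity of CREST needs none of those assumptions. It needs the floor instead.

## Discussion

A large foreground helps causal discovery when regulation is concentrated in few genes. Each added target is a further check on the same unobserved witness. A true driver becomes more predictable from its targets than its own noise would allow a readout to be.

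**Limitations.** The floor is an assumption and should be varied as a sensitivity parameter. Some such assumption is necessary, since otherwise every gene could be an exact copy of a hidden variable. Feedback is excluded, and relations among hubs are not recovered. The constants in the recovery theorem are exponential in $k$. The sample size is of order $\beta^{-4}$ in the effect size, whereas our lower bound is of order $\beta^{-2}$. Theorem 6 is a population statement, and we report no experiments.

**Conclusion.** Given a noise floor, the precision of an ancestral map can be certified from observational data without faithfulness or observed instruments. In linear hub networks the resulting error count is the best possible up to constants.

# Supplementary Material

## A. CREST: Method Details

### A.1 Notation and definitions

The causal DAG $\mathcal G$ contains genes $X_1,\dots,X_d$, background variables $Z$ and any number of hidden variables. Write $i\prec j$ if $X_i$ is a proper ancestor of $X_j$, and put $\mathrm{ND}(i)=\{j\ne i: i\not\prec j\}$.

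The genes are centred, with variances at most one and covariance matrix $\Sigma$. Define the residual variance

$$v(i\mid S)=\min_w\operatorname{Var}(X_i-w^\top X_S).$$

The $i$th basis vector is $u_i$, and $\|\cdot\|_{\max}$ is the largest absolute entry. Throughout, $k\ge1$, $0<\omega\le1/2$ and $0<\beta\le1/4$.

A *fit* is a $d\times d$ matrix $b$ with zero diagonal and at most $k$ nonzero entries in each row $b_j$. It need not be acyclic. Its residuals, target sets and residual covariances are

$$
\rho_j=X_j-b_j^\top X,\qquad T_i=\{j:b_{ji}\ne0\},\qquad C_i=\operatorname{Cov}\big((\rho_j)_{j\in T_i}\big).
$$

Put $\kappa_i=\lambda_{\max}(C_i)$, or zero if $T_i$ is empty. The fit *claims* $i\prec j$ when $|b_{ji}|\ge\beta$.

### A.2 Assumptions

**Assumption 1 (Noise floor).** For every gene $i$, $v(i\mid\mathrm{ND}(i))\ge\omega$.

This holds if each gene is an arbitrary function of its measured and hidden parents plus independent noise of variance at least $\omega$. The next definition is needed only for recovery, not for validity.

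**Definition 1 (Hub network).** Let $r,\kappa\ge1$. An *$(r,\kappa)$-hub network* satisfies Assumption 1 and has a set $R$ of at most $r$ genes such that:

- **(H1)** For $j\notin R$, $X_j=\sum_{i\in R}\Theta_{ji}X_i+e_j$. At most $k$ of the $\Theta_{ji}$ are nonzero, all lie in $[-1,1]$, and $\Theta_{ji}\neq0$ implies $i\prec j$.
- **(H2)** $\lambda_{\max}(\operatorname{Cov}(e))\le\kappa$.
- **(H3)** For $j\notin R$, $v(j\mid\text{all other genes})\ge\omega$.

Gene $j$ is *misreported* if some claim $i\prec j$ is false, or if $j\notin R$ and some $i$ with $|\Theta_{ji}|\ge2\beta$ is not claimed.

In a linear structural model, $\Theta_j$ is the effect on $X_j$ of a joint intervention on the hubs. The errors $e_j$ may be correlated with each other and with the hubs. For example, if each has variance at most one and is correlated with at most $m$ other errors, then $\kappa=m+1$ suffices. For genes without descendants, (H3) follows from Assumption 1.

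### A.3 The CREST algorithm

Define

$$
\gamma=\frac1{(1+\omega^{-1/2})^k-1},\qquad t=\gamma\beta,\qquad \lambda=\frac{\omega^{2k}}3,\qquad K=\frac2{\sqrt\lambda}+k+1,
$$

$$
\zeta=\frac{t\sqrt\lambda}{8K},\qquad \varepsilon=\frac{\omega\zeta^2}{4(k+1)^2}.
$$

Note that $\gamma\le1$, $\zeta\le t/8$, and $\varepsilon=c(k,\omega)\beta^2$. The input is a positive semidefinite estimate $\hat\Sigma$, and we write $\hat V(a)=a^\top\hat\Sigma a$.

**Step 1 (Hubs).** Put $i$ in $\hat R$ if $\hat V(u_i-w)\le\omega/2$ for some $w$ with $w_i=0$ and $\|w\|_1\le k/\zeta$.

**Step 2 (Nearest hubs).** For $j\notin\hat R$, let $b_j$ minimise $\hat V(u_j-b_j)$ over vectors with entries in $[-1,1]$ supported on at most $k$ elements of $\hat R$. For $j\in\hat R$, put $b_j=0$.

**Step 3 (Certificate).** Compute $\hat C_i$ from $\hat\Sigma$ as $C_i$ is computed from $\Sigma$. Over symmetric matrices $M$, let

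$$
\hat\kappa_i=\min\big\{\max(\lambda_{\max}(M),0):\ \|M-\hat C_i\|_{\max}\le t^2/4\big\},
$$

with $\hat\kappa_i=0$ if $T_i$ is empty. Return $b$, its claims, and

$$U=\frac2{t^2}\sum_i\hat\kappa_i .$$

The program in Step 3 is the dual relaxation used for sparse principal components (d'Aspremont et al., 2007; Berthet and Rigollet, 2013).

## B. Theoretical Guarantees

Call $\hat\Sigma$ *accurate* if $\|\hat\Sigma-\Sigma\|_{\max}\le\varepsilon$. In that case

$$
|a^\top(\hat\Sigma-\Sigma)a'|\le\varepsilon\|a\|_1\|a'\|_1\quad\text{for all }a,a'. \tag{1}
$$

### B.1 Soundness

**Lemma 1 (Bessel's inequality).** For a square-integrable variable $W$ and vector $Y$,

$$\sum_j\operatorname{Cov}(W,Y_j)^2\le\operatorname{Var}(W)\,\lambda_{\max}(\operatorname{Cov}Y).$$

*Proof.* Let $c=\operatorname{Cov}(W,Y)$. Then $\|c\|^4=\operatorname{Cov}(W,c^\top Y)^2\le\operatorname{Var}(W)\lambda_{\max}(\operatorname{Cov}Y)\|c\|^2$. ∎

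The *witness* $\eta_i$ is the residual of $X_i$ on $X_{\mathrm{ND}(i)}$, scaled to variance one. It is uncorrelated with $X_l$ for $l\in\mathrm{ND}(i)$. Also $|\operatorname{Cov}(\eta_i,X_l)|\le1$ for all $l$, and under Assumption 1,

$$\operatorname{Cov}(\eta_i,X_i)=\sqrt{v(i\mid\mathrm{ND}(i))}\ge\sqrt\omega .$$

**Lemma 2 (False regulators expose a witness).** Under Assumption 1, fix a fit and a gene $j$. Suppose $Q=\{i:b_{ji}\ne0,\ i\not\prec j\}$ is nonempty. Then:

1. some $i\in Q$ has $|\operatorname{Cov}(\eta_i,\rho_j)|\ge\sqrt\omega\,|b_{ji}|$;
2. some $i\in Q$ has $|\operatorname{Cov}(\eta_i,\rho_j)|\ge\gamma\sum_{l\in Q}|b_{jl}|$.

*Proof.* Let $i\in Q$. Then $j\in\mathrm{ND}(i)$, and by transitivity every gene that is an ancestor of $j$ also lies in $\mathrm{ND}(i)$. Hence

$$
\operatorname{Cov}(\eta_i,\rho_j)=-\sum_{l\in Q}b_{jl}\operatorname{Cov}(\eta_i,X_l).
$$

List $Q$ as $i_1,\dots,i_p$ with descendants before their ancestors. For $i=i_s$, only $l\in\{i_1,\dots,i_s\}$ contribute. Taking $s=1$ proves the first part.

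Let $c=\max_{i\in Q}|\operatorname{Cov}(\eta_i,\rho_j)|$ and $S_s=\sum_{q\le s}|b_{ji_q}|$, with $S_0=0$. The identity gives $\sqrt\omega\,(S_s-S_{s-1})\le c+S_{s-1}$, that is,

$$S_s+c\le(1+\omega^{-1/2})(S_{s-1}+c).$$

Since $p\le k$, iteration gives $S_p\le c/\gamma$. ∎

**Theorem 1 (Population bound).** Under Assumption 1, every fit satisfies

$$
\sum_{(i,j):\,i\not\prec j}b_{ji}^2\le\gamma^{-2}\sum_i\kappa_i .
$$

If all its nonzero coefficients have magnitude at least $\beta$, then at most $\sum_i\kappa_i/(\omega\beta^2)$ genes receive a false claim, whatever the value of $k$.

*Proof.* Lemma 1 gives $\sum_i\sum_{j\in T_i}\operatorname{Cov}(\eta_i,\rho_j)^2\le\sum_i\kappa_i$. By the second part of Lemma 2, gene $j$ contributes at least $\gamma^2\sum_{i\not\prec j}b_{ji}^2$ to the left side. Under the extra hypothesis, the first part shows that a gene with a false claim contributes at least $\omega\beta^2$. ∎

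**Remark 1 (Driver or readout).** Let $F,\xi_0,\dots,\xi_N$ be independent standard normals, with $F$ hidden. For $0<a^2\le1-\omega$, put

$$
H=\sqrt{1-\omega}\,F+\sqrt\omega\,\xi_0,\qquad Y_j=aF+\sqrt{1-a^2}\,\xi_j . \tag{2}
$$

No gene causes another, and Assumption 1 holds. Regressing each $Y_j$ on $H$ gives $N$ false coefficients, each equal to $a\sqrt{1-\omega}$. The top residual eigenvalue is $Na^2\omega+1-a^2$. For $k=1$ we have $\gamma^2=\omega$, so the ratio of the two sides in Theorem 1 tends to $1-\omega$ as $N\to\infty$.

**Remark 2 (Widely acting factors).** Strong factors need not destroy the argument. Let $k=1$, and write $\rho_j=\ell_j^\top F+\xi_j$ for $j\in T_i$, where $F$ is any square-integrable random vector. For every $s>0$, the number of non-descendants of $i$ in $T_i$ is at most

$$
\max_c\#\{j\in T_i:|b_{ji}+\ell_j^\top c|<s\}+\frac{\lambda_{\max}(\operatorname{Cov}\xi)}{\omega s^2}.
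$$

To see this, take $c=\operatorname{Cov}(\eta_i,F)/\operatorname{Cov}(\eta_i,X_i)$. A non-descendant has $\operatorname{Cov}(\eta_i,X_j)=0$, so $|\operatorname{Cov}(\eta_i,\xi_j)|\ge\sqrt\omega\,|b_{ji}+\ell_j^\top c|$. Now apply Lemma 1. The first term counts only targets on which the factor loadings imitate the hub's coefficients.

**Theorem 2 (Soundness).** Suppose Assumption 1 holds and $\hat\Sigma$ is accurate. Simultaneously for all fits with entries in $[-1,1]$, the number of genes receiving a false claim is at most the value $U$ that Step 3 computes for that fit.

*Proof.* Let $N_i=\{j\in T_i:|\operatorname{Cov}(\eta_i,\rho_j)|\ge t\}$. By Lemma 2, every gene with a false claim lies in some $N_i$.

Define $w_j=\operatorname{sign}\operatorname{Cov}(\eta_i,\rho_j)$ on $N_i$, and $w_j=0$ on the rest of $T_i$. Let $M$ attain $\hat\kappa_i$. By (1), $\|\hat C_i-C_i\|_{\max}\le(k+1)^2\varepsilon\le t^2/4$, so $\|M-C_i\|_{\max}\le t^2/2$. Therefore

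$$
t^2|N_i|^2\le\operatorname{Cov}(\eta_i,w^\top\rho)^2\le w^\top C_iw\le\hat\kappa_i|N_i|+\tfrac12t^2|N_i|^2 .
$$

Thus $|N_i|\le2\hat\kappa_i/t^2$. Sum over $i$. ∎

### B.2 Completeness

**Lemma 3 (Small sets are well conditioned).** Under Assumption 1, $\lambda_{\min}(\Sigma_{SS})\ge\lambda$ whenever $1\le|S|\le2k$.

*Proof.* Order $S$ topologically. The determinant of $\Sigma_{SS}$ is the product of the successive residual variances, so it is at least $\omega^{|S|}$. This settles $|S|=1$. For $s=|S|\ge2$, the trace is at most $s$, so the $s-1$ largest eigenvalues have product at most $(s/(s-1))^{s-1}<3$. ∎

**Theorem 3 (Completeness up to $O(\kappa r/\beta^2)$ genes).** In an $(r,\kappa)$-hub network with accurate $\hat\Sigma$, the output of CREST satisfies the following, with $C=C(k,\omega)$.

1. All but $C\kappa r/\beta^2$ genes lie outside $R$ and have $\|b_j-\Theta_j\|_2<\beta$. In particular, at most $C\kappa r/\beta^2$ genes are misreported.
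2. $U\le C\kappa r/\beta^2$.

*Proof.* **Only hubs are selected.** By (1), each variance considered in Step 1 is estimated to within $(1+k/\zeta)^2\varepsilon\le\omega/4$. For $j\notin R$ the true variance is at least $\omega$, by (H3). Hence $\hat R\subseteq R$.

**Missed hubs have little influence.** Fix $i\in R\setminus\hat R$. Let $S=\{j\notin R:|\Theta_{ji}|\ge\zeta\}$ and $\theta=\sum_{j\in S}\Theta_{ji}^2$. If $S$ is nonempty, then

$$
\frac1\theta\sum_{j\in S}\Theta_{ji}\Big(X_j-\sum_{l\ne i}\Theta_{jl}X_l\Big)=X_i+\frac1\theta\sum_{j\in S}\Theta_{ji}e_j .
$$

The left side is a predictor of $X_i$ from other genes. Its coefficient vector has $\ell_1$ norm at most $k\sum_{j\in S}|\Theta_{ji}|/\theta\le k/\zeta$. By (H2), its error variance is at most $\kappa/\theta$. As $i$ was not selected, $\kappa/\theta+\omega/4>\omega/2$. So $\theta\le4\kappa/\omega$.

For $j\notin R$, define $a_j\ge0$ by

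$$
a_j^2=\sum_{i\in R}\operatorname{Cov}(e_j,X_i)^2+\sum_{i\in R\setminus\hat R,\ |\Theta_{ji}|\ge\zeta}\Theta_{ji}^2 .
$$

Apply Lemma 1 with $W=X_i$ for each $i\in R$, and use the bound on $\theta$. This gives

$$
\sum_{j\notin R}a_j^2\le\kappa r+\frac{4\kappa r}\omega\le\frac{5\kappa r}\omega. \tag{3}
$$

**Each regression is close to the truth.** Fix $j\notin R$ and put $y=a_j+\zeta$. Let $\Theta_j^\circ$ be $\Theta_j$ with its entries outside $\hat R$ set to zero. It is feasible in Step 2, and $\|\Theta_j-\Theta_j^\circ\|_1\le ky$. Put

$$D_j=(\Theta_j-b_j)^\top X,\qquad D_j^\circ=(\Theta_j-\Theta_j^\circ)^\top X,\qquad x=\sqrt{\operatorname{Var}D_j}.$$

The optimality of $b_j$ and (1) give

$$
\operatorname{Var}(e_j+D_j)\le\operatorname{Var}(e_j+D_j^\circ)+2(k+1)^2\varepsilon\le\operatorname{Var}(e_j+D_j^\circ)+\zeta^2 .
$$

The vector $\Theta_j-b_j$ is supported on at most $2k$ elements of $R$. By Lemma 3 its Euclidean norm is at most $x/\sqrt\lambda$, so $|\operatorname{Cov}(e_j,D_j)|\le xy/\sqrt\lambda$. Also $|\operatorname{Cov}(e_j,D_j^\circ)|\le ky^2$ and $\operatorname{Var}D_j^\circ\le k^2y^2$. Expanding the variances gives

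$$x^2\le\frac{2xy}{\sqrt\lambda}+(k+1)^2y^2 .$$

It follows that

$$
\sqrt{\operatorname{Var}D_j}\le K(a_j+\zeta),\qquad \|b_j-\Theta_j\|_2\le\frac{K(a_j+\zeta)}{\sqrt\lambda}. \tag{4}
$$

Since $K\zeta/\sqrt\lambda\le\beta/8$, the error is below $\beta$ whenever $a_j\le\beta\sqrt\lambda/(2K)$. By (3), at most $20K^2\kappa r/(\lambda\omega\beta^2)$ genes outside $R$ violate this condition. For the other genes outside $R$, every claim has $\Theta_{ji}\ne0$ and every effect of size at least $2\beta$ is claimed. Counting the hubs as exceptions proves part 1.

**The certificate is small.** For $j\notin R$, split $D_j=D_j'+D_j''$ with

$$D_j'=\frac{a_j}{a_j+\zeta}D_j,\qquad D_j''=\frac{\zeta}{a_j+\zeta}D_j .$$

By (4), their variances are at most $K^2a_j^2$ and $K^2\zeta^2$. For $j\in R$, put $e_j=D_j''=0$ and $D_j'=\rho_j$, whose variance is at most $(k+1)^2$. Now $\rho_j=e_j+D_j'+D_j''$ for every $j$.

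Restrict these vectors to $T_i$ and take $M=C_i-3\operatorname{Cov}(D'')$. This matrix is feasible in Step 3, because

$$\|M-\hat C_i\|_{\max}\le3K^2\zeta^2+(k+1)^2\varepsilon\le t^2/4 .$$

The variance of a sum of three terms is at most three times the sum of their variances. Hence $M\preceq3\operatorname{Cov}(e)+3\operatorname{Cov}(D')$, and

$$\hat\kappa_i\le3\kappa+3\sum_{j\in T_i}\operatorname{Var}D_j' .$$

At most $r$ of the sets $T_i$ are nonempty, and each gene lies in at most $k$ of them. By (3),

$$
\sum_i\hat\kappa_i\le3\kappa r+3k\Big(\frac{5K^2\kappa r}\omega+(k+1)^2r\Big).
$$

Multiplying by $2/(\gamma\beta)^2$ proves part 2. ∎

### B.3 Complexity

**Theorem 4 (Samples and time).** Let the samples be independent and identically distributed, with $\mathbb EX_j^4\le\mu$. Let $0<\delta\le1/2$, and let $C$ be a large enough constant depending on $k,\omega,\mu$.

**(a)** From $C\beta^{-4}\log(d/\delta)$ samples, one can compute a $\hat\Sigma$ that is accurate with probability at least $1-\delta$.

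**(b)** Suppose measured expression is $X=\Pi Z+E$, where $E$ is uncorrelated with $Z$. Suppose the observed $Z\in\mathbb R^{d_Z}$ is centred and whitened, with $\mathbb E(w^\top Z)^4\le\mu\|w\|^4$. Then

$$C\big(\beta^{-4}+\beta^{-2}\sqrt{d_Z}\big)\log(d/\delta)$$

samples give an accurate estimate of $\Pi\Pi^\top$ with probability at least $1-\delta$. Theorems 2 and 3 then apply whenever their hypotheses hold for the genetic values $\Pi Z$ in place of $X$.

For fixed $k$ and $\omega$, CREST runs in polynomial time.

*Proof.* Suppose one batch of samples gives unbiased estimates of all entries, each with variance at most $\varepsilon^2/16$. Take entrywise medians over $O(\log(d/\delta))$ batches. By the Chebyshev and Hoeffding inequalities and a union bound, all errors are at most $\varepsilon/2$ with probability at least $1-\delta$. Passing to a nearest positive semidefinite matrix in $\|\cdot\|_{\max}$ at most doubles the error.

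For (a), average $X_jX_l$ over $\lceil16\mu/\varepsilon^2\rceil$ samples per batch.

For (b), we use a moment estimator of the kind studied by Dicker (2014). Let $\hat\pi_j$ and $\hat\pi_j'$ average $ZX_j$ over two independent groups of $m$ samples. Both have mean $\pi_j$, the $j$th row of $\Pi$, and $\|\pi_j\|\le1$. Their covariance is $A_j/m$, where $\|A_j\|_{\mathrm{op}}\le\mu$ by Cauchy–Schwarz. Thus $\hat\pi_j^\top\hat\pi_l'$ is unbiased for $\pi_j^\top\pi_l$, with variance

$$
\frac{\pi_l^\top A_j\pi_l+\pi_j^\top A_l\pi_j}m+\frac{\operatorname{tr}(A_jA_l)}{m^2}\le\frac{2\mu}m+\frac{\mu^2d_Z}{m^2}.
$$

So $m=O(\varepsilon^{-2}+\sqrt{d_Z}/\varepsilon)$ suffices.

The computation consists of $d$ convex quadratic programs, $O(d^{k+1})$ constrained least-squares problems in at most $k$ variables, and at most $d+1$ semidefinite programs. Solving them to within a small multiple of $\varepsilon$ changes only constants. Any feasible $M$ in Step 3 preserves soundness. ∎

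Part (b) places no restriction on dependence among the coordinates of $E$. These may include measurement error and non-heritable confounders of any reach.

### B.4 Optimality

**Theorem 5 (Lower bounds).**

**(a)** Let $X$ be Gaussian with noise floor $\omega_0$. For every $j$, the same distribution arises from a linear model with independent errors of variance at least $\omega_0^2$ in which $X_j$ has no ancestor.

**(b)** Let $\kappa\ge2$ and $r\le d/2$. For every procedure, even one given the exact distribution of $X$, there is a Gaussian $(r,\kappa)$-hub network on which it misreports at least $\min\{d,\kappa r/\beta^2\}/32$ genes in expectation.

**(c)** For every procedure using $n$ samples, there is a Gaussian $(1,1)$-hub network on which it misreports at least $(d-1)\exp(-3n\beta^2)/4$ genes in expectation.

*Proof.* **(a)** Take a topological order of the genes and move $j$ to the front. Let $l$ have preceded $j$, with original predecessor set $S$. Factoring a $2\times2$ determinant in two ways gives

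$$
v(l\mid S\cup\{j\})\,v(j\mid S)=v(l\mid S)\,v(j\mid S\cup\{l\})\ge\omega_0^2 .
$$

As $v(j\mid S)\le1$, the new residual variance of $l$ is at least $\omega_0^2$. That of $j$ does not decrease, and those of later genes are unchanged. Regressing each gene on its new predecessors gives the required model.

**(b)** Put $a^2=8\beta^2\le1/2$ and

$$N=\min\big\{\lfloor d/r\rfloor-1,\ \lceil(\kappa-1)/a^2\rceil\big\}.$$

Take $r$ independent copies of (2), with $1/2$ in place of $\omega$. Let any remaining genes be independent standard normals, and let $R$ consist of the copies of $H$. This distribution has two causal explanations.

In the *readout* model, (2) is causal, $\Theta=0$ and $e_j=Y_j$. In the *driver* model, $H$ and the hidden variable $F'=F-H/\sqrt2$ are independent sources, and

$$
Y_j=2\beta H+aF'+\sqrt{1-a^2}\,\xi_j .
$$

Both satisfy Assumption 1 and (H3) with floor $1/2\ge\omega$. In both, $\lambda_{\max}(\operatorname{Cov}e)\le1+(N-1)a^2\le\kappa$. So both are $(r,\kappa)$-hub networks.

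If a procedure claims that $H$ is an ancestor of $Y_j$, it misreports $Y_j$ in the readout model. If it does not, it misreports $Y_j$ in the driver model. Its two expected error counts therefore sum to at least

$$rN\ge\min\{d/3,\ \kappa r/(16\beta^2)\}.$$

**(c)** Take one standard normal hub $H$. Independently for each other gene, use a fair coin to choose between $Y_j=\xi_j$ and $Y_j=2\beta H+\sqrt{1-4\beta^2}\,\xi_j$.

Given the samples of $(H,Y_j)$, the other genes carry no information about coin $j$. The divergence of the second law of these samples from the first is $-\frac n2\log(1-4\beta^2)\le3n\beta^2$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ (Tsybakov, 2009, Lemma 2.6). So each of the $d-1$ genes is misreported with probability at least $\exp(-3n\beta^2)/4$. Some outcome of the coins attains at least the average error count. ∎

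By (c), $\Omega(\beta^{-2}\log d)$ samples are necessary for the error count of Theorem 3 whenever $\kappa r/\beta^2\le d^{1-c}$ for a fixed $c>0$ and $d$ is large.

### B.5 Nonlinear networks

Here Assumption 1 is replaced by an overlap condition.

**Assumption 2 (Overlap).** For every gene $i$ and measurable set $A$, almost surely

$$P(X_i\in A\mid X_{\mathrm{ND}(i)})\ge\omega\,P(X_i\in A).$$

Give each gene $j$ a proposed regulator set $P_j\not\ni j$ of any size. For $i\in P_j$, let $f_{ij}$ be any bounded function of $(X_j,X_{P_j})$, such as the loss of a predictor. Its *importance* $g_{ij}$ is the change in $\mathbb Ef_{ij}$ when $X_i$ is replaced by an independent copy (Breiman, 2001). In this subsection,

$$\kappa_i=\lambda_{\max}\operatorname{Cov}\big((f_{ij})_{j:\,i\in P_j}\big).$$

**Theorem 6 (Fitted networks are almost causal).** Suppose Assumption 2 holds.

**(a)** If every $|g_{ij}|\ge\beta$, then at most $\sum_i\kappa_i/(\omega\beta^2)$ of the sets $P_j$ contain a non-ancestor of $j$.

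**(b)** Let $X$ take finitely many values and be Markov to some DAG $\mathcal D$ with $r$ non-leaf nodes. Suppose each edge $i\to j$ of $\mathcal D$ has strength

$$
\max_{x,w,y}P(x)P(w)\,\big|P(y\mid x,w)-P(y\mid w)\big|\ge\beta,
$$

where $x$, $y$ and $w$ are values of $X_i$, $X_j$ and the other parents of $j$ in $\mathcal D$. Then, at all but $r/(4\omega\beta^2)$ nodes, every parent in $\mathcal D$ is a true ancestor.

*Proof.* **(a)** By Assumption 2, the product of the laws of $X_i$ and $X_{\mathrm{ND}(i)}$ has a density $L_i\le1/\omega$ with respect to their joint law. Since $\mathbb EL_i=1$, we have $\operatorname{Var}L_i\le1/\omega$.

Suppose $P_j$ contains non-ancestors of $j$. Choose one, $i$, that has no descendant among them, and charge $j$ to $i$. As in Lemma 2, all other arguments of $f_{ij}$ lie in $\mathrm{ND}(i)$. Hence

$$g_{ij}=\mathbb E[L_if_{ij}]-\mathbb Ef_{ij}=\operatorname{Cov}(L_i,f_{ij}).$$

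By Lemma 1, at most $\kappa_i/(\omega\beta^2)$ genes are charged to $i$.

**(b)** Let $P_j$ be the parent set of $j$ in $\mathcal D$. For the maximising values $(x,w,y)$, take

$$
f_{ij}=\mathbf 1\{X_i=x,\ X_{P_j\setminus\{i\}}=w\}\,\big(\mathbf 1\{X_j=y\}-P(y\mid x,w)\big).
$$

Then $|g_{ij}|$ equals the strength of the edge. In a topological order of $\mathcal D$, the function $f_{ij}$ depends only on $X_j$ and its predecessors, and has mean zero given those predecessors. So for fixed $i$ the $f_{ij}$ are uncorrelated. Each has variance at most $1/4$, which gives $\kappa_i\le1/4$ for the $r$ non-leaf nodes. Apply (a). ∎
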